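\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title[Inverse NLFT without outerness]{Backward stable inverse nonlinear Fourier transform on SU(2) in near-linear expected time, without outerness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonlinear Fourier transform (NLFT) on $\mathrm{SU}(2)$ can be inverted in near-linear time by divide and conquer. The known stability proofs for this method require an input $(a,b)$ with $a^*$ outer and $|b|$ bounded away from one. We give a randomized algorithm that needs neither assumption. For every pair of degree at most $n$ in the range of the NLFT, it reads $O(\log(n/\epsilon))$ bits of each coefficient and returns $n+1$ parameters whose NLFT is uniformly within $\epsilon$ of the input. The output is always correct, and the expected cost is $n\polylog(n/\epsilon)$ bit operations. The guarantee is a backward error bound, since no uniform forward error bound is possible in this generality. Real inputs give real outputs, so the algorithm applies to quantum signal processing (QSP) as well as to generalized QSP.
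\end{abstract}

\maketitle

\section{Introduction}

The Fourier transform turns a finite sequence into a sum. Its nonlinear counterpart on $\mathrm{SU}(2)$ turns the sequence into an ordered product of matrices. For $\gamma=(\gamma_0,\dots,\gamma_n)\in\CC^{n+1}$, the nonlinear Fourier transform (NLFT) is
\begin{equation}\label{eq:nlft}
\cF(\gamma)(z)=\prod_{k=0}^n\frac1{\sqrt{1+|\gamma_k|^2}}
\begin{pmatrix}1&\gamma_kz^k\\-\overline{\gamma_k}z^{-k}&1\end{pmatrix}
=\begin{pmatrix}a&b\\-b^*&a^*\end{pmatrix}=:M(a,b),
\end{equation}
where $f^*(z)=\overline{f(1/\bar z)}$. Tsai \cite{Tsai} showed that $\cF$ is a bijection onto the set $\cS_n$ of pairs for which $a^*$ and $b$ are polynomials of degree at most $n$, $aa^*+bb^*=1$, and $a^*(0)>0$. Inverting $\cF$ is the step that produces phase factors in quantum signal processing (QSP) \cite{LC,AMT} and in generalized QSP (GQSP) \cite{MW,NSYL}.

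Ni, Sarkar, Ying and Lin \cite[Theorem 5.6]{NSYL} proved that the inverse nonlinear fast Fourier transform, which takes $O(n\log^2n)$ arithmetic operations, is numerically stable provided that
\begin{equation}\label{eq:outer}
a^*\text{ has no zeros in the unit disk}\qquad\text{and}\qquad\max_{|z|=1}|b(z)|\le1-\eta .
\end{equation}
Ni and Ying \cite{NY26} recently lowered the required precision to $O(\log(n/(\eta\epsilon)))$ bits, again under \eqref{eq:outer}. The first condition, called outerness, is restrictive. A given $b$ typically has exponentially many partners $a$, and exactly one of them satisfies it. For another partner, the layer stripping experiments in \cite[Section 5.2]{NSYL} show residuals of order one at moderate degrees. The introduction of \cite{NSYL} leaves open whether arbitrary inputs admit a stable algorithm whose cost scales linearly in $n$.

For arbitrary inputs, $\gamma$ itself cannot be recovered from rounded data. Indeed, $\gamma=(T,T)$ with $T>0$ has $b=T(1+z)/(1+T^2)$, and $-\gamma$ has the transform $(a,-b)$. The two transforms are within $4/T$ of each other, and $T$ is arbitrary. We therefore consider backward error.

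\begin{problem}[Backward stable inverse NLFT]\label{prob}
Given $(a,b)\in\cS_n$ and $\epsilon>0$, find $\hat\gamma\in\CC^{n+1}$ such that $\|\cF(\hat\gamma)(z)-M(a,b)(z)\|\le\epsilon$ whenever $|z|=1$.
\end{problem}

In QSP, this is the error in the unitary that the computed phase factors implement.

\subsection{Contribution}
We prove the following results.
\begin{enumerate}[(i)]
\item (Near-linear inversion for every input). A randomized algorithm solves Problem~\ref{prob} on all of $\cS_n$. It reads $O(\log(n/\epsilon))$ bits of each coefficient, always returns a correct answer, and uses $n\polylog(n/\epsilon)$ bit operations in expectation (Theorem~\ref{thm:main}). This answers the question of \cite{NSYL} for backward error, up to logarithmic factors and with randomization allowed.
\item (Forward error). The same output is close to $\gamma$ when a Toeplitz condition number of the input is moderate (Corollary~\ref{cor:forward}). Under \eqref{eq:outer}, that number is at most $1/\eta$.
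\item (Phase factors for a prescribed pair). Real inputs give real outputs. Thus both QSP and GQSP phase factors can be computed at this cost when the two complementary polynomials are prescribed (Section~\ref{sec:qsp}).
\end{enumerate}
Table~\ref{tab} compares the guarantees. Our constants and logarithmic exponents are not optimized, and we make no claim about performance in double precision. For inputs satisfying \eqref{eq:outer} with a moderate margin, the method analyzed in \cite{NSYL,NY26} is deterministic and much simpler.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|}
\hline
Result&Needs \eqref{eq:outer}&Error&Bits per coefficient&Cost\\
\hline
\cite{NSYL}&yes&forward&$O(\log n\log(n/\eta)+\log(1/\epsilon))$&$O(n\log^2n)$ arithmetic operations\\
\cite{NY26}&yes&forward&$O(\log(n/(\eta\epsilon)))$&$O(n\log^2n)$ arithmetic operations\\
Theorem~\ref{thm:main}&no&backward&$O(\log(n/\epsilon))$&$n\polylog(n/\epsilon)$ bit operations\\
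\hline
\end{tabular}
\medskip
\caption{Near-linear algorithms for the inverse NLFT. The cost in the last row is an expectation.}\label{tab}
\end{table}

\subsection{Related works}
Divide-and-conquer layer stripping appears in superfast Toeplitz solvers \cite{AG} and in inverse scattering \cite{WP}. The closest works to ours are \cite{NSYL} and \cite{NY26}. The second paper also contains a backward error analysis: the computed parameters are the exact layer stripping sequence of a nearby pair. That pair need not satisfy $aa^*+bb^*=1$, so it need not be close to $\cF(\hat\gamma)$. We use a simple residual version of this result (Lemma~\ref{lem:strip}).

The Riemann--Hilbert method \cite{ALMTW} and the Half-Cholesky method \cite{NY24} also rely on outerness. Haah's product decomposition \cite{Haah} does not, but its analysis uses $O(n\log(n/\epsilon))$ bits and time $n^3\polylog(n/\epsilon)$. The methods of \cite{Chao,Ying} improve conditioning in practice by enlarging the extreme coefficients of the data, without a general stability proof.

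Our main step modifies the input before any layer is stripped. We approximate the whole $2\times2$ matrix by a matrix $vw^T$ of rank one modulo $z^n$, and then strip $v$ in place of $(b,a^*)^T$. Several tools in this step are borrowed. Dividing the zeros of a Blaschke product into comparable halves is a familiar device in $H^\infty$ theory; see \cite{GN}. Bounding the probability of a bad choice by the volume of a tube follows Demmel \cite{Demmel}. The fast implementation uses Moroz's piecewise approximation of polynomials \cite{Moroz} and multipole expansions \cite{GR}.

\subsection{Outline}
Section~\ref{sec:prelim} gives a criterion for small backward error. Section~\ref{sec:rank} constructs the rank-one approximation, and Section~\ref{sec:fast} contains the fast subroutines. Section~\ref{sec:main} proves the main theorem and its consequences. Appendix~\ref{app} proves the partition lemma used in Section~\ref{sec:rank}.

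\subsection{Notation}
The open unit disk is $\DD$ and the unit circle is $\TT$. We write $\|f\|_\infty$ for the supremum on $\TT$ of the Euclidean or operator norm, and $\|f\|_2$ for the normalized $L^2(\TT)$ norm of the Euclidean or Frobenius norm. The Taylor polynomial of $f$ at $0$ of degree less than $m$ is $[f]_m$, and $f\equiv g\bmod z^m$ means $[f]_m=[g]_m$. A function is \emph{real} if its coefficients are real. The adjugate of a $2\times2$ matrix $X$ is $\adj X$; it has the same norm as $X$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such factors. Bit operations are counted on a random access machine.

\section{Nonlinear Fourier transform and Blaschke products}\label{sec:prelim}

\subsection{A criterion for small backward error}
Let $\cP_n$ be the set of all pairs $(a,b)$ such that $a^*$ and $b$ are polynomials of degree at most $n$. The \emph{defect} of a pair is $\|aa^*+bb^*-1\|_\infty$. For $t\in\CC$ and $\omega\in\TT$, put
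\[
R(t)=\frac1{\sqrt{1+|t|^2}}\begin{pmatrix}1&t\\-\bar t&1\end{pmatrix},\qquad
\Delta=\diag(z,1),\qquad\Omega(\omega)=\diag(\omega,\bar\omega).
\]
The $k$th factor of \eqref{eq:nlft} is $\Delta^kR(\gamma_k)\Delta^{-k}$. Hence
\begin{equation}\label{eq:V}
\cF(\gamma)\Delta^n=V(\gamma_0,\dots,\gamma_{n-1})R(\gamma_n),\qquad
V(\gamma_0,\dots,\gamma_{m-1}):=\prod_{k=0}^{m-1}\bigl(R(\gamma_k)\Delta\bigr).
\end{equation}

\begin{lemma}[Residual criterion]\label{lem:criterion}
Let $(a,b)\in\cP_n$, $U=M(a,b)\Delta^n$, $V=V(\gamma_0,\dots,\gamma_{n-1})$ and $X=V^{-1}U$. Then
\[
\|U-VX(1)\|_\infty\le4\sqrt n\,\|[\adj(V)U]_n\|_2 .
\]
\end{lemma}
\begin{proof}
Both $U$ and $V$ are polynomials of degree at most $n$, and $\det V=z^n$. Thus $X=z^{-n}\adj(V)U=\sum_{|k|\le n}X_kz^k$, and the part with $k<0$ has norm $\tau=\|[\adj(V)U]_n\|_2$. Matrices of the form $M(\alpha,\beta)$ are closed under products, adjugates and conjugation by $\Delta$, so $X$ has this form. It follows that $\|X_k\|_F=\|X_{-k}\|_F$. Therefore $\|X-X(1)\|_\infty\le2\sum_{k\ne0}\|X_k\|_F\le4\sqrt n\,\tau$. Finally, $V$ is unitary on $\TT$.
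\end{proof}

Layer stripping makes the second column of $[\adj(V)U]_n$ small, but the criterion requires both columns to be small. If $U$ is close to $vw^T$ modulo $z^n$, stripping $v$ controls both at once.

\subsection{Blaschke products and potentials}
For a finite set $S\subset\DD$, define
\[
\theta_S(\zeta)=\prod_{w\in S}\frac{\zeta-w}{1-\bar w\zeta},\qquad
G(z,w)=\log\Bigl|\frac{1-\bar wz}{z-w}\Bigr|,\qquad
p_S(z)=\sum_{w\in S\setminus\{z\}}G(z,w).
\]
The potential $p_S$ is nonnegative on $\DD$ and additive in $S$. Moreover,
\begin{equation}\label{eq:theta}
|\theta_S(z)|=e^{-p_S(z)}\quad(z\notin S),\qquad
|\theta_S'(z)|=\frac{e^{-p_S(z)}}{1-|z|^2}\quad(z\in S).
\end{equation}

\begin{lemma}[Discrete maximum principle]\label{lem:max}
If $p_S\le m$ on $S$, then $e^{p_S(z)}\le1+|S|e^m/\dist(z,S)$ for all $z\in\DD\setminus S$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:theta} to the partial fraction expansion
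\[
\frac1{\theta_S(z)}=\prod_{w\in S}(-\bar w)+\sum_{w\in S}\frac1{\theta_S'(w)(z-w)}.\qedhere
\]
\end{proof}

\section{Rank-one approximation modulo $z^n$}\label{sec:rank}

Let $n\ge1$. We use the parameters
\begin{equation}\label{eq:par}
0<\rho\le(2n)^{-C_1},\qquad\Lambda=3\log(1/\rho),\qquad L=C_2\Lambda,\qquad\mu=e^{-L}.
\end{equation}
Here $C_2\ge20$ is the absolute constant of Lemma~\ref{lem:partition}, and $C_1$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:rank}
Let $U$ be a $2\times2$ matrix polynomial of degree at most $n$ with $\|U\|_\infty\le2$ and $\|\det U-z^n\|_\infty\le\mu^2$. There are vector functions $v,w$ and a matrix function $E$, holomorphic near $\overline\DD$, such that
\[
U\equiv vw^T+E\bmod z^n,\qquad\|E\|_\infty\le\sqrt\rho,\qquad\|v\|_\infty,\|w\|_\infty\le\mu^{-3}.
\]
If $U$ is real, they can be chosen real.
\end{theorem}

We first put the upper left entry in general position. We then change the off-diagonal entries slightly, so that their product equals $-z^n$ at each zero of the upper left entry in $\DD$. The factors $v,w$ are then explicit.

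\subsection{Random normalization}
Choose $s,t,r\in[-1,1]$ and $q\in[1,1+1/n]$ independently and uniformly, and set
\begin{equation}\label{eq:normal}
\begin{pmatrix}A&B_1\\B_2&D\end{pmatrix}(z)
=q^{-n/2}\left[\begin{pmatrix}1&s\\0&1\end{pmatrix}U(qz)\begin{pmatrix}1&0\\t&1\end{pmatrix}
+\begin{pmatrix}\mu r&0\\0&0\end{pmatrix}\right].
\end{equation}
A polynomial of degree at most $2n$ is bounded on $|z|\le q$ by $e^2$ times its supremum on $\TT$. Hence the four entries are bounded by $C$ on $\overline\DD$, and there
\begin{equation}\label{eq:det}
|AD-B_1B_2-z^n|\le C\mu^2+\mu|D|\le C\mu .
\end{equation}
Let $Z$ be the set of zeros of $A$ in $\DD$. For $z\in Z$, put $d_z=\min\{1,\dist(z,Z\setminus\{z\})\}$.

\begin{lemma}[General position]\label{lem:generic}
There is $\kappa=(2n)^{C_0}$, with $C_0$ absolute and independent of $C_1$, such that the following hold with probability at least $1/2$.
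\begin{enumerate}[(a)]
\item The zeros of $A$ are simple, nonzero, and at distance at least $1/\kappa$ from $\TT$. Also $|A|\ge1/\kappa$ on $\TT$.
\item For $z\in Z$, we have $|A'(z)|\ge e^{-p_Z(z)}/\kappa$ and
\[
\max\{|B_1(z)|,|B_2(z)|,|D(z)|,\mu\}\le\kappa\,d_z\,e^{-p_Z(z)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda=c_0/n$ for a small absolute constant $c_0$. Each exceptional event below has probability $O(c_0)$. In the first two steps we take $q=1$.

\emph{Step 1.} Let $(x,f)$ be one of $(t,B_1)$, $(s,B_2)$, $(r,\mu)$. Then $A=A_0+xf$, where $A_0$ and $f$ do not depend on $x$. We claim that, outside an exceptional event, every zero $z\in\CC$ of $A$ is simple and satisfies
\begin{equation}\label{eq:koebe}
|f(z)|\le\frac4\lambda\,|A'(z)|\,\dist\bigl(z,\{0\}\cup(A^{-1}(0)\setminus\{z\})\bigr).
\end{equation}
The inequality is trivial if $f\equiv0$. Otherwise, since $f$ does not depend on $r$, almost surely $A(0)\ne0$ and $A$ has no zero in common with $f$. Condition on the two parameters other than $x$, and put $g=-A_0/f$. If $g$ is constant, then $A$ is a multiple of $f$ and so has no zeros.

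If $g$ is not constant, it has at most $2n-2$ critical values. With probability at least $1-2n\lambda$, the disk of radius $\lambda$ about $x$ avoids these values as well as $g(0)$ and $g(\infty)$. For each zero $z$, this disk then carries a univalent branch of $g^{-1}$ that sends $x$ to $z$, with derivative $-f(z)/A'(z)$ at $x$. The image of the branch omits $0$, $\infty$ and all other zeros of $A$. Koebe's quarter theorem gives \eqref{eq:koebe}. The case $f=\mu$ shows that all zeros are simple.

\emph{Step 2.} We claim that, outside an exceptional event,
\begin{equation}\label{eq:tube}
\lambda|D|\le|B_1|+|B_2|\quad\text{on }\CC .
\end{equation}
We may assume $D=U_{22}\not\equiv0$. Since $B_1=U_{12}+sD$ and $B_2=U_{21}+tD$, it suffices that $(s,t)$ has distance at least $\lambda$ from the closure $\Gamma\subset\CC^2$ of the image of $-(U_{12},U_{21})/U_{22}$. The claim is clear if $\Gamma$ is a point.

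Otherwise $\Gamma$ is an algebraic curve. The area of a piece of $\Gamma$ is the sum of the areas of its two coordinate projections, counted with multiplicities, which are at most $n$. So the part of $\Gamma$ within $2\lambda$ of $[-1,1]^2$ has area $O(n\lambda)$. By Lelong's inequality, each ball of radius $\lambda$ centered on $\Gamma$ contains a part of $\Gamma$ of area at least $\pi\lambda^2$. Thus a maximal $2\lambda$-separated set of points of $\Gamma$ within $\lambda$ of $[-1,1]^2$ has $O(n/\lambda)$ elements. Each bad pair $(s,t)$ is within $3\lambda$ of one of them, so the bad pairs have area $O(n\lambda)$.

\emph{Step 3.} Now include $q$. This divides the zeros by $q$, and it preserves \eqref{eq:koebe} and \eqref{eq:tube} up to constant factors. Outside an exceptional event, no zero is within $c_0/n^2$ of $\TT$. Then $|A'/A|\le n^3/c_0$ on $\TT$, so it suffices to bound $|A|$ from below at $O(n^3/c_0)$ equally spaced points.

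Fix such a point $z$, and fix $q$ and $r$. Since $|\det U(qz)|\ge1/2$, some entry of $U(qz)$ has modulus at least $1/2$. Thus $A(z)$ is affine in each of $s$ and $t$, and one of its four coefficients has modulus at least $c$. For $x$ uniform in $[-1,1]$ and $(\alpha,\beta)\ne0$, the event $|\alpha+\beta x|\le y\max\{|\alpha|,|\beta|\}$ has probability $O(y)$. Applying this twice shows that $|A(z)|\le cy^2$ has probability $O(y)$. A union bound with $y=c_0^2n^{-3}$ gives $|A|\ge cn^{-6}$ on $\TT$ outside an exceptional event. This proves (a).

Finally, $A/\theta_Z$ has no zeros or poles on $\overline\DD$, so its modulus there lies between $cn^{-6}$ and $C$. By \eqref{eq:theta}, $cn^{-6}\le|A'(z)|e^{p_Z(z)}\le Cn^2$ on $Z$. Together with \eqref{eq:koebe} and \eqref{eq:tube}, this proves (b).
\end{proof}

\subsection{Partition of the zeros}
Assume the conclusions of Lemma~\ref{lem:generic}. For $z\in Z$, put
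\[
h(z)=\frac n2\log\frac1{|z|},\qquad\beta_i(z)=|B_i(z)|e^{p_Z(z)},\qquad
\phi(z)=|z|^ne^{2p_Z(z)}=e^{2(p_Z(z)-h(z))}.
\]
Since $A=0$ on $Z$, Lemma~\ref{lem:generic}(b) and \eqref{eq:det} give
\begin{equation}\label{eq:beta}
\beta_i\le\kappa d_z\le1/\rho,\qquad\phi\le C\kappa^2d_z^2\le1/\rho,\qquad
\beta_1\beta_2\le\phi+C\mu e^{2p_Z}.
\end{equation}
Call a zero \emph{$i$-free} if $\beta_i\le\rho$ and $\phi\le\rho^2$ there. Let $T_0$ consist of the zeros that are both $1$-free and $2$-free. Let $T_i$ consist of those that are only $i$-free, and let $N$ contain the rest. Then
\begin{equation}\label{eq:hyp}
p_Z\le h+\Lambda\ \text{ on }Z,\qquad d_z\ge e^{-\Lambda}\ \text{ on }Z\setminus T_0,\qquad
p_Z\ge\min\{h,L/2\}-\Lambda\ \text{ on }N.
\end{equation}
The first inequality follows from $\phi\le1/\rho$. The second holds because, by \eqref{eq:beta}, $d_z\le\rho^2$ implies $z\in T_0$. For the third, a point of $N$ has $\phi>\rho^2$ or $\beta_1\beta_2>\rho^2$. In either case $\rho^2<(e^{-2h}+Ce^{-L})e^{2p_Z}$.

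The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Partition]\label{lem:partition}
There is an absolute constant $C_2\ge20$ with the following property. Let $\Lambda\ge\max\{2,\log 2n\}$ and $L=C_2\Lambda$. Let $Z=T_0\sqcup T_1\sqcup T_2\sqcup N$ be a set of at most $n$ points with $0<|z|\le1-e^{-\Lambda}$ that satisfies \eqref{eq:hyp}. Then there is a partition $Z=Z_0\sqcup Z_1\sqcup Z_2$ such that
\begin{enumerate}[(a)]
\item $Z_0\subset N$, and $h\le L/20$ on $Z_0$;
\item $p_{Z_1}\ge\Lambda$ and $p_{Z_2}\ge\Lambda$ on $N\setminus Z_0$;
\item $p_{Z_i}\ge\Lambda$ on $T_i\setminus Z_i$, for $i=1,2$.
\end{enumerate}
If the four given sets are invariant under complex conjugation, then $Z_0,Z_1,Z_2$ can be chosen invariant.
\end{lemma}

From now on $\{i,j\}=\{1,2\}$. The partition satisfies
\begin{equation}\label{eq:cost}
\beta_ie^{-p_{Z_j}}\le\rho\quad\text{and}\quad\phi\,e^{-p_{Z_i}}\le\rho^2\qquad\text{on }Z_i .
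\end{equation}
This is immediate at an $i$-free zero. On $T_j\cap Z_i$ it follows from (c), and on $N\cap Z_i$ from (b), using \eqref{eq:beta} and $e^{-\Lambda}=\rho^3$.

On $Z_0$, part (a) and \eqref{eq:hyp} give $|z|^n\ge\mu^{1/10}$ and $e^{p_Z}\le\mu^{-1/10}$. By \eqref{eq:det},
\begin{equation}\label{eq:cost0}
|B_2|\ge c\mu^{1/10}\quad\text{and}\quad|B_1+z^n/B_2|\,e^{p_Z}\le C\mu^{4/5}\le\rho\qquad\text{on }Z_0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rank}}
In this proof $\zeta$ is the variable and $z$ ranges over zeros.

\emph{First correction.} Put $S_i=Z_0\cup Z_i$ and
\begin{equation}\label{eq:F}
F_i(\zeta)=B_i(\zeta)+\theta_{S_i}(\zeta)\Bigl(\xi_i-\sum_{z\in Z_i}\frac{B_i(z)}{\theta_{S_i}'(z)(\zeta-z)}\Bigr).
\end{equation}
This function is holomorphic near $\overline\DD$, equals $B_i$ on $Z_0$, and vanishes on $Z_i$. Choose $\xi_i\in\{0,3\rho,\dots,3n\rho\}$ so that
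\begin{equation}\label{eq:Flow}
|F_i|\ge\rho\,|\theta_{S_i}|=\rho\,e^{-p_{S_i}}\qquad\text{on }Z_j .
\end{equation}
This is possible because each point of $Z_j$ excludes at most one of the $n+1$ candidates. By \eqref{eq:theta} and \eqref{eq:cost}, the term indexed by $z$ in \eqref{eq:F} is bounded on $\TT$ by $2\beta_i(z)e^{-p_{Z_j}(z)}\le2\rho$. Thus $\|F_i-B_i\|_\infty\le5n\rho$.

\emph{Second correction.} Let $W_1=Z_0\cup Z_1$ and $W_2=Z_2$. By \eqref{eq:cost0} and \eqref{eq:Flow}, $F_j$ does not vanish on $W_i$. Define
\begin{equation}\label{eq:Bt}
\tilde B_i(\zeta)=F_i(\zeta)-A(\zeta)\sum_{z\in W_i}\frac{F_i(z)+z^n/F_j(z)}{A'(z)(\zeta-z)}.
\end{equation}
On $W_i$ we have $\tilde B_i=-z^n/F_j$ and $\tilde B_j=F_j$. So $\tilde B_1\tilde B_2=-z^n$ on all of $Z$, and
\[
\tilde D=(\zeta^n+\tilde B_1\tilde B_2)/A
\]
is holomorphic near $\overline\DD$. On $Z_i$, \eqref{eq:Flow} and \eqref{eq:cost} give
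\[
|F_i+z^n/F_j|\,e^{p_Z}\le\rho^{-1}|z|^ne^{p_Z+p_{S_j}}=\rho^{-1}\phi\,e^{-p_{Z_i}}\le\rho .
\]
For $i=1$, the left side is also at most $\rho$ on $Z_0$, by \eqref{eq:cost0}. Lemma~\ref{lem:generic} now bounds each term of the sum in \eqref{eq:Bt} by $\kappa^2\rho$ on $\TT$. Using \eqref{eq:det} and $|A|\ge1/\kappa$ on $\TT$, we obtain
\begin{equation}\label{eq:close}
\|\tilde B_i-B_i\|_\infty\le Cn\kappa^2\rho,\qquad\|\tilde D-D\|_\infty\le Cn\kappa^3\rho .
\end{equation}

\emph{The factors.} Put
\begin{equation}\label{eq:vw}
f_i=\frac{\tilde B_i}A+\zeta^n\sum_{z\in W_i}\frac1{F_j(z)A'(z)(\zeta-z)},\qquad
v_0=\theta_{W_1}\begin{pmatrix}1\\f_2\end{pmatrix},\qquad
w_0=\frac A{\theta_{W_1}}\begin{pmatrix}1\\f_1\end{pmatrix}.
\end{equation}
The residues of $f_i$ cancel on $W_i$, so its poles in $\overline\DD$ are simple and lie in $W_j$. Hence $v_0$ and $w_0$ are holomorphic near $\overline\DD$. Since $A(0)\ne0$, we have $f_i\equiv\tilde B_i/A\bmod\zeta^n$, and therefore
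\[
v_0w_0^T=A\begin{pmatrix}1&f_1\\f_2&f_1f_2\end{pmatrix}
\equiv\begin{pmatrix}A&\tilde B_1\\\tilde B_2&\tilde D\end{pmatrix}\bmod\zeta^n .
\]
Lemma~\ref{lem:generic}(b), \eqref{eq:cost0} and \eqref{eq:Flow} give
\begin{equation}\label{eq:low}
d_z,\ e^{-p_Z(z)}\ge\mu/\kappa,\qquad|A'(z)|\ge\mu/\kappa^2,\qquad|F_j(z)|\ge\rho\mu/\kappa\qquad(z\in W_i).
\end{equation}
Thus $\|v_0\|_\infty,\|w_0\|_\infty\le Cn\kappa^4/(\rho\mu^2)$. To undo \eqref{eq:normal}, set
\[
v(\zeta)=q^{n/2}\begin{pmatrix}1&-s\\0&1\end{pmatrix}v_0(\zeta/q),\qquad
w(\zeta)=\begin{pmatrix}1&-t\\0&1\end{pmatrix}w_0(\zeta/q).
\]
By \eqref{eq:close}, $U\equiv vw^T+E\bmod\zeta^n$ with $\|E\|_\infty\le Cn\kappa^3\rho+\mu$. The stated bounds follow when $C_1$ is large. If $U$ is real, take an invariant partition. All the functions above are then real. \qed

\section{Fast algorithms}\label{sec:fast}

\subsection{Computing the left factor}
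We use two results of Moroz \cite[Definition 2, Theorems 1 and 2]{Moroz}. Write $\|f\|_1$ for the sum of the moduli of the coefficients. Let $f$ have degree at most $n$, with $\|f\|_1\le2^m$ and $m\ge\log2n$. Each of the following takes $n\poly(m)$ bit operations.
\begin{enumerate}
\item[(M1)] Evaluate $f$ at $n$ points of the unit disk, with error at most $2^{-m}$.
\item[(M2)] Find $O(n)$ affine maps $\alpha$ such that the disks $\alpha(\overline\DD)$ cover $\DD$ and have radii at least $c/n$. For each map, find a polynomial $g$ of degree at most $\min\{n,Cm\}$, with $O(m)$-bit coefficients, such that $\|f\circ\alpha-g\|_1\le2^{-m}$.
\end{enumerate}
We also use the classical fact that all roots of such a $g$ can be approximated within $2^{-m}$ in $\poly(m)$ bit operations; see \cite{Pan}.

\begin{lemma}\label{lem:compute}
Let $U$ be as in Theorem~\ref{thm:rank}. With probability at least $1/2$, and in $n\poly(L)$ bit operations, one can compute $\hat v$ of degree less than $n$ such that $\|\hat v-[v]_n\|_2\le\mu^4$ for some $v,w,E$ as in that theorem. If $U$ is real, so is $\hat v$.
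\end{lemma}
\begin{proof}
We follow Section~\ref{sec:rank}, on the event of Lemma~\ref{lem:generic}. Call an approximation \emph{accurate} if its error is at most $\mu^{C'}$, where the absolute constant $C'$ may be taken as large as later steps require. Only $O(L)$ digits of the random parameters need to be drawn.

\emph{Zeros.} Apply (M2) to $A$, with $m$ a large multiple of $L$. On the disk of radius $1+1/n$ we have $|A\circ\alpha-g|\le3\cdot2^{-m}$. On $Z$ we have $|A'|\ge\mu^2$, and on $\overline\DD$ we have $|A''|\le Cn^2$. By Rouch\'e's theorem, each point of $Z$ is within $2^{-m/2}$ of a root of some $g\circ\alpha^{-1}$.

Approximate all these roots. Use (M1) to retain the approximations $x\in\DD$ with $|A(x)|\le2^{-m/3}$ and $|A'(x)|\ge\mu^2/2$. Every zero in $Z$ is still represented. Conversely, a retained $x$ is within $n|A(x)/A'(x)|\le2^{-m/4}$ of a zero of $A$, which lies in $Z$ by Lemma~\ref{lem:generic}(a). Distinct zeros are at least $\mu/\kappa$ apart, so duplicates can be removed by sorting into a grid. This gives accurate zeros. By (M1), we also get accurate values of $A',B_1,B_2$ on $Z$.

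\emph{Sums and products.} Let $S\subset Z$, and let the weights $y_z$ be bounded by $\mu^{-O(1)}$. Consider $O(nL)$ targets $\zeta\in\overline\DD$, each at distance at least $\mu^2$ from $S\setminus\{\zeta\}$. For each dyadic square of side $\ell\in[\mu^3,1]$ that meets $S$, with center $x$, store the moments $\sum y_z((z-x)/\ell)^k$ over its points, for $k\le O(L)$.

For any target, $S\setminus\{\zeta\}$ is covered by $O(L)$ disjoint squares of this family, each at distance at least its diameter from $\zeta$. On such a square, the expansions of $1/(\zeta-z)$ and $\log(1-(z-x)/(\zeta-x))$ in powers of $z-x$ converge with ratio at most $1/2$. This gives accurate values of $\sum_{z\ne\zeta}y_z/(\zeta-z)$ at all targets in $n\poly(L)$ bit operations. With unit weights, it gives $\prod_{z\ne\zeta}(\zeta-z)$ with small relative error. The denominator of $\theta_S$ is treated in the same way, with the squares chosen relative to the reflected point $1/\bar\zeta$. Thus $\theta_S$, $p_S$, and the values of $\theta_S'$ on $S$ can be computed accurately at the same cost.

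\emph{Discrete choices.} The construction in Appendix~\ref{app} requires sorting, the evaluation of two potentials, and a search of cost $\poly(L)$ in each of $O(n)$ cells. To choose $\xi_i$, strike out for each $z\in Z_j$ the candidate closest to the value that would make $F_i(z)=0$.

These choices are made from accurate approximations. The halving of Lemma~\ref{lem:halve} is applied to the rounded points; by \eqref{eq:low}, rounding changes every potential on $Z$ by less than $\mu$. A threshold test can be misjudged only if its two sides differ by less than $\mu^2$. The inequalities \eqref{eq:hyp} have room for such errors, and so does the covering by cells in Appendix~\ref{app}. The conclusions of Lemma~\ref{lem:partition} then hold up to an additive $1$. Hence \eqref{eq:cost} and \eqref{eq:cost0} change by at most constant factors, which $C_1$ absorbs. For real $U$, the separation of the zeros identifies the real zeros and the conjugate pairs, and we make each choice once per pair.

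\emph{Coefficients.} The discrete choices now define the exact function $v_0$ in \eqref{eq:vw}. Pick a radius in $[e^{-2/n},e^{-1/n}]$ whose circle has distance at least $c/n^2$ from $Z$. On this circle $|A|\ge|\theta_Z|/\kappa\ge\mu^2$, by Lemma~\ref{lem:max} and \eqref{eq:low}. Evaluate $v_0$ at $P=O(nL)$ equally spaced points of the circle, using \eqref{eq:F}, \eqref{eq:Bt} and \eqref{eq:vw}. These formulas nest the above sums and products to bounded depth, and all divisors have modulus at least $\mu^{O(1)}$. Errors are therefore amplified by at most $\mu^{-O(1)}$.

An FFT gives $[v_0]_n$, with aliasing error $O(\mu^{-3}e^{-P/n})$ in each coefficient. From this we obtain $[v]_n$ to the stated accuracy. For real $U$, take real parts.
\end{proof}

\subsection{Fast layer stripping}
The next procedure is the inverse nonlinear FFT of \cite{NSYL}, with a guard against small pivots. The estimate is a coarse form of the backward analysis in \cite{NY26}, and it needs no assumption on conditioning.

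\begin{lemma}\label{lem:strip}
Let $y$ be a $\CC^2$-valued polynomial of degree less than $n$ with $\|y\|_2\le1$, and let $0<u\le c/n$. In $n\polylog(n/u)$ bit operations one can compute $\gamma_0,\dots,\gamma_{n-1}$ and a matrix polynomial $\hat V$ such that $V=V(\gamma_0,\dots,\gamma_{n-1})$ satisfies
\[
\|[\adj(V)y]_n\|_2\le Cn^2u,\qquad\|\hat V-V\|_\infty\le4nu .
\]
If $y$ is real, so are the parameters.
\end{lemma}
\begin{proof}
We describe a call of length $m$ whose input $y$ has norm at most $2$. Write $r_m$ for its residual $\|[\adj(V)y]_m\|_2$, and $e_m$ for the error in its matrix $\hat V$.

If $m=1$, let $y=(y_1,y_2)^T$. Put $y_2'=y_2$ if $|y_2|\ge u$, and $y_2'=u$ otherwise. Compute $\gamma$ within $u$ of $y_1/y_2'$, and then $\hat V$ within $u$ of $R(\gamma)\Delta$. We have $r_1=|y_1-\gamma y_2|/\sqrt{1+|\gamma|^2}\le4u$.

If $m>1$, put $k=\lceil m/2\rceil$. A call on $[y]_k$ returns parameters with exact product $V_1$ and computed product $\hat V_1$. Compute the coefficients of degrees $k,\dots,m-1$ of $\adj(\hat V_1)y$, and let $y'$ be the polynomial of degree less than $m-k$ with these coefficients. A call on $y'$ gives $V_2$ and $\hat V_2$. Return both lists of parameters and the computed product $\hat V_1\hat V_2$. All products are computed by FFT with error at most $u$ in both norms; $O(\log(n/u))$ bits suffice \cite[Theorem 24.2]{Higham}.

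The exact products are unitary on $\TT$, so $1+e_m\le(1+e_k)(1+e_{m-k})(1+u)$. Hence $1+e_m\le(1+u)^{2m-1}$ and $e_m\le4mu$. It follows that
\[
\adj(V_1)y\equiv[\adj(V_1)y]_k+z^k(y'+y'')\bmod z^m,\qquad\|y''\|_2\le9mu .
\]
In particular $\|y'\|_2\le\|y\|_2+9mu$. Summing along a branch of the recursion shows that every input has norm at most $1+Cnu\le2$. Multiplying the congruence by $\adj(V_2)$ gives $r_m\le r_k+r_{m-k}+9mu$, which proves the residual bound. Each of the $O(\log 2n)$ levels costs $n\polylog(n/u)$ bit operations.
\end{proof}

\section{Numerically stable inverse NLFT}\label{sec:main}

\subsection{Backward stability for arbitrary inputs}
Rounded data do not satisfy $aa^*+bb^*=1$ exactly, so we allow a small defect. Every pair in $\cS_n$ satisfies the hypotheses below.

\begin{theorem}\label{thm:main}
There are an absolute constant $K$ and a randomized algorithm with the following properties. Let $n\ge1$ and $0<\epsilon\le1/2$. Let $(a,b)\in\cP_n$ have $a^*(0)\ge0$ and defect at most $(\epsilon/n)^K$. The algorithm reads each coefficient to $O(\log(n/\epsilon))$ binary places and returns $\hat\gamma\in\CC^{n+1}$ with
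\[
\|\cF(\hat\gamma)-M(a,b)\|_\infty\le\epsilon .
\]
The output is always correct, and it is real if $a$ and $b$ are real. The expected number of bit operations is $n\polylog(n/\epsilon)$.
\end{theorem}

We first solve the problem up to a diagonal phase.

\begin{lemma}\label{lem:phase}
There is an absolute constant $K_0\ge1$ with the following property. Let $n\ge0$ and $0<\epsilon\le1/2$, and let $(a,b)\in\cP_n$ have defect at most $(\epsilon/(n+2))^{K_0}$. In $(n+1)\polylog((n+2)/\epsilon)$ expected bit operations one can find $\gamma\in\CC^{n+1}$ and $\omega\in\TT$ with
\[
\|\cF(\gamma)\Omega(\omega)-M(a,b)\|_\infty\le\epsilon .
\]
For real input, $\gamma$ is real and $\omega=\pm1$.
\end{lemma}
\begin{proof}
A matrix in $\mathrm{SU}(2)$ with first row $(\alpha,\beta)$ and $\alpha\ne0$ equals $R(\beta/\bar\alpha)\Omega(\alpha/|\alpha|)$. By moving $\alpha$ slightly if needed, any matrix in $\mathrm{SU}(2)$ can be approximated within $\rho$ in this form, using $O(\log(1/\rho))$ bits. Real matrices give real parameters. This settles $n=0$.

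Let $n\ge1$ and $\rho=(\epsilon/2n)^{C_1}$. Choose $K_0$ so that the defect is at most $\mu^2$. Then $U=M(a,b)\Delta^n$ satisfies the hypotheses of Theorem~\ref{thm:rank}. Compute $\hat v$ by Lemma~\ref{lem:compute}, and apply Lemma~\ref{lem:strip} to $y=\mu^3\hat v/2$ with $u=\mu^8$. With probability at least $1/2$, the result satisfies $\|[\adj(V)v]_n\|_2\le3\mu^4$. In that case
\[
\|[\adj(V)U]_n\|_2\le\|[\adj(V)v]_n\|_2\,\|w\|_\infty+\sqrt2\,\|E\|_\infty\le3\mu+\sqrt{2\rho}\le2\sqrt\rho .
\]
By Lemma~\ref{lem:criterion}, $\|U-VX(1)\|_\infty\le8\sqrt{n\rho}$. The matrix $X(1)=V(1)^{-1}U(1)$ is $1+O(\mu^2)$ times an element of $\mathrm{SU}(2)$, and $\hat V$ determines it within $O(nu)$. Approximate it by $R(\gamma_n)\Omega(\omega)$. Then \eqref{eq:V} gives $\|\cF(\gamma)\Omega(\omega)-M(a,b)\|_\infty\le C\sqrt{n\rho}$.

In a successful trial, the norms of the coefficients of this difference sum to at most $Cn\sqrt\rho\le\epsilon/4$. In any trial, that sum can be computed within $\epsilon/4$ by multiplying the factors in a balanced tree, as in Lemma~\ref{lem:strip}. Accept if the computed sum is at most $\epsilon/2$. Restart if it is larger, or if the trial fails or exceeds its time bound. An accepted answer is correct, and the expected number of trials is at most two.
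\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=(\epsilon/(4n+8))^{K_0}$ and $\tau=c\delta^2$ with $c$ small. Round the coefficients to $O(\log(n/\epsilon))$ places, changing $M(a,b)$ by at most $\tau$ and keeping $a^*(0)\ge0$. If $K$ and the number of places are large enough, the defect is now at most $(\epsilon\tau/(8n+16))^{K_0}\le\tau$. Write $a^*=\sum a_kz^k$ and $b=\sum b_kz^k$.

\emph{Case 1: $a_0\ge\tau$.} Apply Lemma~\ref{lem:phase} with accuracy $\epsilon\tau/8$. The upper left entry of $\cF(\gamma)$ has a positive constant coefficient $\hat a_0$, and $|a_0-\omega\hat a_0|\le\epsilon\tau/8$. Hence $|a_0-\hat a_0|\le\epsilon\tau/8$ and $|1-\omega|\le\epsilon/4$. Return $\gamma$.

\emph{Case 2: $a_0<\tau$.} The coefficient of $z^n$ in $aa^*+bb^*$ is $a_0a_n+\overline{b_0}b_n$, so $|b_0b_n|\le3\tau$. Set $a_0$ to zero, together with whichever of $b_0,b_n$ has smaller modulus. This changes $M(a,b)$ by at most $C\sqrt\tau\le\delta$ and leaves a defect of at most $\delta$. Put
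\[
J(\omega)=\begin{pmatrix}0&\omega\\-\bar\omega&0\end{pmatrix},\qquad T=4/\epsilon,
\]
so that $\|J(\omega)-R(T\omega)\|\le\epsilon/4$ for all $\omega\in\TT$.

If $b_0$ was set to zero, then
\[
M(a,b)=M(z^{-n}b,-z^na)\,\Delta^nJ(1)\Delta^{-n},\qquad(z^{-n}b,-z^na)\in\cP_{n-1}.
\]
The new pair has the same defect. Lemma~\ref{lem:phase} with accuracy $\epsilon/4$ gives $\gamma'\in\CC^n$ and $\omega$ for it. Since $\Omega(\omega)J(1)=J(\omega)$, we return $(\gamma',T\omega)$.

If $b_n$ was set to zero, then
\[
M(a,b)=J(1)\,\Delta M(b^*,-z^{-1}a^*)\Delta^{-1},\qquad(b^*,-z^{-1}a^*)\in\cP_{n-1}.
\]
Obtain $\gamma'$ and $\omega$ for this pair in the same way. Since $\cF(\gamma')\Omega(\omega)=\Omega(\omega)\cF(\bar\omega^2\gamma')$ and $J(1)\Omega(\omega)=J(\bar\omega)$, we return $(T\bar\omega,\bar\omega^2\gamma')$.

In each case the total error is at most $3\epsilon/4$, which leaves room to round the output. All steps preserve reality.
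\end{proof}

\subsection{Forward error}
For $(a,b)\in\cS_n$, let $\mathsf T_a$ and $\mathsf T_b$ be the lower triangular Toeplitz matrices of order $n+1$ formed from the coefficients of $a^*$ and $b$. Put
\[
\mathsf K=\mathsf T_a\mathsf T_a^*+\mathsf T_b\mathsf T_b^*,\qquad\sigma=\min\{\lambda_{\min}(\mathsf K),\,a^*(0)\}.
\]

\begin{cor}\label{cor:forward}
Let $M(a,b)=\cF(\gamma)$ and $\epsilon\le\sigma/8$. The output of Theorem~\ref{thm:main} satisfies $\max_k|\hat\gamma_k-\gamma_k|\le C\epsilon/\sigma^4$. Under \eqref{eq:outer}, we have $\sigma\ge\eta$.
\end{cor}
\begin{proof}
Write $\mathsf K=\mathsf L\mathsf D\mathsf L^*$ with $\mathsf L$ unit lower triangular and $\mathsf D$ diagonal. By \cite[Lemma 5.2]{NSYL}, $\mathsf L\gamma=(b_0,\dots,b_n)^T/a^*(0)$. Let $\mathsf K_k$ be the leading block of order $k+1$, and let $\mathbf e_k$ be its last coordinate vector. The last row of $\mathsf K_k^{-1}$ is proportional to the corresponding row of $\mathsf L^{-1}$. Therefore
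\[
\gamma_k=\frac{\mathbf e_k^*\mathsf K_k^{-1}(b_0,\dots,b_k)^T}{a^*(0)\,\mathbf e_k^*\mathsf K_k^{-1}\mathbf e_k}.
\]
The same formula holds for $\hat\gamma$. Passing to $\hat\gamma$ changes $\mathsf K$ by at most $4\epsilon$, and so changes $\mathsf K_k^{-1}$ by at most $8\epsilon/\sigma^2$. For both sequences the numerator is at most $2/\sigma$ in modulus, and the two factors of the denominator are at least $\sigma/2$ and $1/2$. The estimate follows.

Under \eqref{eq:outer}, $|a^*|\ge\sqrt\eta$ on $\overline\DD$. Hence $a^*(0)\ge\sqrt\eta$ and $\|\mathsf T_a^{-1}\|\le\|1/a^*\|_\infty\le\eta^{-1/2}$, so $\sigma\ge\eta$.
\end{proof}

\subsection{Phase factors for QSP and GQSP}\label{sec:qsp}
Let $P,Q$ be any polynomials of degree at most $n$ with $|P|^2+|Q|^2=1$ on $\TT$. Apply Lemma~\ref{lem:phase} to $(z^{-n}P,Q)$. By \eqref{eq:V}, the first row of the GQSP product
\[
R(\gamma_0)\,\Delta R(\gamma_1)\cdots\Delta R(\gamma_n)\,\Omega(\omega)
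\]
is uniformly within $\epsilon$ of $(P,Q)$. Its angles are $\arctan|\gamma_k|$, $\arg\gamma_k$ and $\arg\omega$.

For QSP phase factors $\psi_k\in(-\pi/2,\pi/2)$, put $\gamma_k=\tan\psi_k$. By \cite[Lemma 3.1(a)]{NSYL}, the QSP unitary at $x=\cos\vartheta$ equals $\cF(\gamma)(e^{2i\vartheta})$, up to left and right unitary factors that do not depend on the phases. Given any real pair in $\cS_n$, Theorem~\ref{thm:main} therefore yields phases $\arctan\hat\gamma_k$ that reproduce the whole corresponding QSP unitary within $\epsilon$ on $[-1,1]$.

\appendix
\section{Proof of the partition lemma}\label{app}

Define
\[
H(z,w)=1-e^{-2G(z,w)}=\frac{(1-|z|^2)(1-|w|^2)}{|1-\bar wz|^2}.
\]
We have $1-|z|\le|1-\bar wz|\le2(1-|z|)+|z-w|$. If $|z-w|\ge(1-|z|)/2$, this gives $G\le\log5$, so $G\asymp H$. Otherwise $G\asymp\log((1-|z|)/|z-w|)$ and $H\ge3/4$. Thus
\begin{equation}\label{eq:GH}
G(z,w)\asymp H(z,w)\Bigl(1+\log^+\frac{1-|z|}{|z-w|}\Bigr).
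\end{equation}
By symmetry, $1-|z|$ may be replaced here by $1-|w|$.

Take a Whitney partition of $\DD$ into half-open dyadic squares $Q$, with centers $w_Q$ and sides comparable to their distances from $\TT$. On each square, $H(z,\cdot)\asymp H(z,w_Q)$. Comparison with the integral of the Poisson kernel shows that, for each side length $\ell$,
\begin{equation}\label{eq:poisson}
\sum_{Q\text{ of side }\ell}H(z,w_Q)\le C .
\end{equation}

\begin{lemma}[Halving]\label{lem:halve}
Let $\Lambda\ge1$, and let $S\subset\{|w|\le1-e^{-\Lambda}\}$ be finite. There is a partition $S=S'\sqcup S''$, found by sorting, such that
\[
\min\{p_{S'}(z),p_{S''}(z)\}\ge c\,p_S(z)-C\Lambda
\]
for every $z\in\DD$ with $\dist(z,S\setminus\{z\})\ge e^{-\Lambda}$. If $S$ is invariant under conjugation, both halves can be chosen invariant.
\end{lemma}
\begin{proof}
Order $S$ by a depth-first traversal of the dyadic squares, so that the points of each square are consecutive. Assign the points alternately to $S'$ and $S''$. After $z$ is deleted, each half has at least $\frac12|Q\cap S\setminus\{z\}|-1$ points in every dyadic square $Q$. It therefore suffices to find weights $c_Q\ge0$ with
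\[
\sum_Qc_Q\le C\Lambda,\qquad\sum_{Q\ni w}c_Q\asymp G(z,w)\quad\text{for }w\in S\setminus\{z\}.
\]

First give weight $H(z,w_Q)$ to each Whitney square that meets $S$. These squares have $O(\Lambda)$ different sizes, so their total weight is $O(\Lambda)$ by \eqref{eq:poisson}. Next, for each dyadic length $\ell\in[e^{-\Lambda},(1-|z|)/8]$, add weight $1$ to each square of side $\ell$ that meets $\{|w-z|\le\ell\}$. There are at most nine squares for each length, so the total is again $O(\Lambda)$. A point $w\in S\setminus\{z\}$ lies in $\log_2^+((1-|z|)/|z-w|)+O(1)$ squares of this second family. It lies in none if $|z-w|>(1-|z|)/2$. The required comparison now follows from \eqref{eq:GH}.

For an invariant set, halve the real points and the points in the upper half plane separately, and reflect the second partition. Then add the three inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
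Let $\Lambda_1=C_3\Lambda$, $Y=C_4\Lambda_1$ and $L=120Y$. The absolute constants $C_3,C_4\ge1$ are fixed in Steps 2 and 1, respectively. By Lemma~\ref{lem:max} and \eqref{eq:hyp}, for every $S\subset Z$ and $m\ge0$,
\begin{equation}\label{eq:max}
p_S\le m\text{ on }S\quad\Longrightarrow\quad p_S\le m+2\Lambda\text{ on }N\setminus S .
\end{equation}

\emph{Step 1: the set $Z_0$.} We find $Z_0\subset N$ such that
\begin{equation}\label{eq:core}
h\le6Y\ \text{ on }Z_0,\qquad p_{Z\setminus Z_0}\ge\Lambda_1\ \text{ on }N\setminus Z_0 .
\end{equation}
Put $x=2Y/n$ and $g=1+x$. On $\CC\setminus\{0\}$, use the metric
\[
\mathrm d(z,w)=x^{-1}\max\bigl\{\bigl|\log|z/w|\bigr|,\ |\operatorname{Arg}(z/w)|\bigr\}.
\]
Place $\lceil2\pi/x\rceil$ equally spaced centers $\zeta_k$ on the circle $\{h=4Y\}$, one of them on the positive axis. Each point with $3Y\le h\le5Y$ is within distance $1$ of a center. Define the cells $X_k=\{w\in Z:\mathrm d(w,\zeta_k)\le2\}$. On each cell $2Y\le h\le6Y$, and each zero belongs to boundedly many cells.

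The following estimates hold with constants independent of $x$:
\begin{align}
G(z,w)&\ge c_1g&&(z,w\in X_k),\label{eq:in}\\
G(z,w)&\le Cg\,H(z,\zeta_k)\Bigl(1+\log^+\frac1{\mathrm d(z,w)}\Bigr)&&(z\in Z,\ w\in X_k),\label{eq:out}\\
\textstyle\sum_kH(z,\zeta_k)&\le C&&(z\in\DD).\label{eq:sum}
\end{align}
To see this, note that each cell lies within bounded hyperbolic distance of its center. That proves \eqref{eq:in} for $x\le1$. For $x>1$, both points have modulus at most $e^{-2x}$, so $G\ge\log\cosh2x\ge x$. For \eqref{eq:out}, use \eqref{eq:GH} together with $H(z,w)\asymp H(z,\zeta_k)$ and
\[
1-|w|\le\min\{1,6x\},\qquad|z-w|\ge ce^{-6x}\min\{1,x\,\mathrm d(z,w)\}.
\]
Finally, the centers lie in Whitney squares of boundedly many sizes, with boundedly many in each square. So \eqref{eq:sum} follows from \eqref{eq:poisson}.

Call $X_k$ \emph{heavy} if $c_1g(|X_k|-1)\ge\Lambda_1$, and \emph{light} otherwise. For each light cell choose $t_k\in[5/4,7/4]$ with
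\begin{equation}\label{eq:radius}
\sum_{w\in X_k}\log^+\frac1{|t_k-\mathrm d(w,\zeta_k)|}\le C|X_k| .
\end{equation}
For a nonempty cell, such a value occurs among $4|X_k|$ equally spaced candidates. Indeed, discard the candidate nearest to each $\mathrm d(w,\zeta_k)$; over the remaining candidates, each summand has bounded average. Conjugate cells can be given the same value.

Let $Z_0$ consist of the points $z\in N$ that lie in no heavy cell and satisfy
\[
h(z)<3Y\qquad\text{or}\qquad\mathrm d(z,\zeta_k)\le t_k\text{ for some light cell }X_k .
\]
Clearly $h\le6Y$ on $Z_0$. Let $z\in N\setminus Z_0$. If $z$ lies in a heavy cell, that cell is disjoint from $Z_0$, and \eqref{eq:in} gives $p_{Z\setminus Z_0}(z)\ge\Lambda_1$.

Otherwise $h(z)>5Y$, and $\mathrm d(z,\zeta_k)>t_k$ for every light cell. By \eqref{eq:hyp}, $p_Z(z)\ge5Y-\Lambda$. By \eqref{eq:hyp} and \eqref{eq:max}, the points of $Z_0$ with $h<3Y$ contribute at most $3Y+3\Lambda$ to this potential. Every other $w\in Z_0$ lies in a light cell $X_k$ for which $\mathrm d(z,w)\ge t_k-\mathrm d(w,\zeta_k)\ge0$. By \eqref{eq:out}, \eqref{eq:sum} and \eqref{eq:radius}, these points contribute at most
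\[
Cg\max_{X_k\text{ light}}|X_k|\le C(\Lambda_1+g).
\]
If $g\le\Lambda_1$, this is at most $C\Lambda_1$. If $g>\Lambda_1$, then $x>1$, so there are at most seven cells, and each light cell has boundedly many points. Each of those points contributes at most $\log(2/d_z)\le2\Lambda$, and the total is again at most $C\Lambda_1$. Hence
\[
p_{Z\setminus Z_0}(z)\ge2Y-4\Lambda-C\Lambda_1 .
\]
The constant $C$ depends on neither $C_3$ nor $C_4$. A large $C_4$ gives \eqref{eq:core}, and with it part (a).

\emph{Step 2: the sets $Z_1$ and $Z_2$.} Put $T_3=T_0\cup(N\setminus Z_0)$, and halve each of $T_1,T_2,T_3$ by Lemma~\ref{lem:halve}. For $i=1,2$, let $P_i=\{z\in T_i'':p_{T_i'}(z)<\Lambda\}$. Define
\[
Z_1=T_3'\cup T_1'\cup P_1\cup(T_2''\setminus P_2),\qquad
Z_2=T_3''\cup T_2'\cup P_2\cup(T_1''\setminus P_1).
\]
On $T_i\setminus Z_i=T_i''\setminus P_i$ we have $p_{Z_i}\ge p_{T_i'}\ge\Lambda$, which is (c).

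Points outside $T_0$ have $d_z\ge e^{-\Lambda}$, so Lemma~\ref{lem:halve} applies at them. On $P_i$ it gives $p_{P_i}\le p_{T_i}\le C\Lambda$. By \eqref{eq:max}, $p_{P_i}\le C\Lambda$ on $N$ as well. On $N\setminus Z_0$, we conclude that
\[
p_{Z_1}\ge p_{T_3'}+p_{T_1'}+p_{T_2''}-p_{P_2}\ge c\,p_{Z\setminus Z_0}-C\Lambda\ge(cC_3-C)\Lambda .
\]
The same bound holds for $p_{Z_2}$. A large $C_3$ gives (b). Both steps preserve invariance under conjugation.
\end{proof}

\end{document}
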